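# A Connectivity Threshold for Dropout: Giant Clusters, Freezing, and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the dropout subnetworks that fit a training set are connected by single-unit flips. The network has Gaussian weights, $L$ hidden ReLU layers of width $m$, and $K$ classes. A hidden subnetwork labels $n=m^\gamma$ nearly orthogonal inputs, with $\gamma<1$. We prove a phase transition at
$$\gamma_*=\frac12+\max\Big\{\rho_L,\ \frac1{K-1}\Big\},$$
where $\rho_L=0,\ 1/\pi,\ 0.494,\ 0.605,\dots$ is the correlation that depth creates between unrelated inputs. Below $\gamma_*$, almost all zero-error subnetworks lie in one cluster. Above it, they split into exponentially many clusters in which almost every bit is frozen. With four or more hidden layers, the giant cluster exists for every $\gamma<1$. We also find the exact exponent of the effective resistance in the giant cluster, and show that the natural random walk on it is superpolynomially slow once $\gamma>1/2$.

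## 1 Introduction

Dropout [2] turns one network into exponentially many subnetworks, one for each binary mask. Dhayalkar [1] proposed studying them as the vertices of a hypercube, and argued that the good ones form large connected clusters of low effective resistance. That argument is heuristic, and neither the sample size nor the depth enters it. The rigorous theory of networks with binary parameters suggests the opposite picture. In the binary perceptron, almost every solution is isolated, however small the fixed ratio of examples to weights [5, 6, 7].

We decide between these pictures for deep ReLU networks in the teacher–student model. Both occur, and the boundary between them depends on the depth and the number of classes.

The mechanism is as follows. Flipping one unit moves the logits by about $m^{-1/2}$, and about $n/\sqrt m$ training points have a smaller margin than that. Once $n\gg\sqrt m$, only exceptional units can be flipped. These have small output weights, which is less likely when there are many classes, or fire rarely, which is more likely in a deep network. The expected number of exceptional units firing on a given input is roughly
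$$m\,(\sqrt m/n)^{\min\{K-1,\,1/\rho_L\}}.$$
When this number is large, they can widen the tightest margins. That frees stronger units, and the process cascades until the whole mask can move. When it is small, most tight margins are out of their reach, and the mask is frozen.

We prove five results: (1) a giant cluster below $\gamma_*$; (2) freezing above $\gamma_*$; (3) the exponent of the effective resistance; (4) slowness of the random walk for $\gamma>1/2$; and (5) abundance of generalizing subnetworks on both sides of the threshold.

## 2 Related Work

Isolation of typical binary perceptron solutions was predicted in statistical physics [3], including in the teacher–student setting [4]. Perkins and Xu [5] and Abbe, Li and Sly [6] established it for the symmetric perceptron, and Gong and Li [7] for general perceptron models. These theorems concern a single neuron with linearly many constraints. The count of nearly tight constraints used above also appears in that literature.

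The closest positive result is due to Abbe, Li and Sly [8]. They construct a perceptron cluster of nearly maximal diameter, which holds a vanishing fraction of the solutions. We borrow from them, and from Kim and Roche [9], the idea of repairing the worst constraints in rounds with fresh coordinates. Our paths must start from a *typical* solution, where almost every coordinate may be blocked. We know of no earlier giant-cluster theorem or connectivity threshold for multilayer networks with binary parameters.

For continuous weights, connectivity is known under width assumptions [10] and, up to a small increase in loss, under dropout stability [11, 12]. Our use of dropped units as workspace follows [11]. Those paths rescale weights continuously, which a mask cannot do. Strong lottery ticket theorems [13] show that good subnetworks of random networks exist, but do not describe their arrangement.

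The correlation recursion below is standard [14, 15]. Using functions of high Hermite degree to address individual training points follows work on memorization [16]. We use Mehler's formula and Gaussian hypercontractivity [17], and the method of random paths for bounding resistance [18].

## 3 Preliminaries and Conceptual Framework

### 3.1 Notation and the Subnetwork Graph

Fix $L\ge1$, $K\ge2$, a retain probability $p\in(0,1)$, and $\gamma\in(0,1)$. Let $m\to\infty$, and put $d=Lm$ and $n=\lceil m^\gamma\rceil$.

We write *w.h.p.* for probability $1-o(1)$, and *w.o.p.* for probability $1-m^{-\omega(1)}$. We write $a\approx b$ if $|a-b|=O(m^{-c})$ for some constant $c>0$, uniformly over the indices involved. A factor $m^{o(1)}$ may be above or below one. The constants $c,C>0$ may change from line to line.

A mask $M=(M^1,\dots,M^L)\in\{0,1\}^d$ has one bit for each hidden unit. With $\kappa=\sqrt{2/(pm)}$, its subnetwork is
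$$h^0=x,\qquad z^\ell=W^\ell h^{\ell-1},\qquad h^\ell=\kappa\,M^\ell\odot(z^\ell)_+,\qquad f_M(x)=Ah^L\in\mathbb R^K .$$
All weights are independent standard Gaussians. Two masks are adjacent if they differ in one bit, and $M\oplus j$ is $M$ with bit $j$ flipped.

Adding a constant to all logits changes no prediction. We therefore project the columns $a_j$ of $A$ onto the sum-zero subspace $\mathcal H\subset\mathbb R^K$, where they are standard Gaussian. Let $e_y$ be the projection of the $y$-th basis vector onto $\mathcal H$.

### 3.2 Good Subnetworks and the Random Walk

The inputs $x_1,\dots,x_n$ are i.i.d. unit vectors. We assume that two independent inputs satisfy $\langle x,x'\rangle\approx0$ w.o.p. This holds for the uniform distribution on a sphere of dimension at least $m^\beta$, for any fixed $\beta>0$.

Let $P=\mathrm{Bernoulli}(p)^d$. An independent teacher $M^*\sim P$ gives the labels $y_i=\arg\max_k f_{M^*}(x_i)_k$. The margins and the set of **good** masks are
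$$u_i(M)=f_M(x_i)_{y_i}-\max_{k\ne y_i}f_M(x_i)_k,\qquad \mathcal G=\{M:u_i(M)>0\text{ for all }i\}.$$
On $\mathcal G$, the contribution score of [1] under the 0–1 loss equals the test error.

A **cluster** is a connected component of $\mathcal G$. We measure sets of good masks by $Q=P(\,\cdot\mid\mathcal G)$, which is uniform when $p=1/2$. The **mask walk** picks a uniformly random unit, redraws its bit from $\mathrm{Bernoulli}(p)$, and rejects the change if it leaves $\mathcal G$. It preserves $Q$.

Ties among the teacher's logits have probability $m^{-\omega(1)}$. Apart from this event, Bayes' rule says that $M^*$ has law $Q$ given the weights and data. So a statement about one sample from $Q$ may be proved for $M^*$. Also, label vectors of probability below $K^{-n}/m$ have total probability at most $1/m$. Hence w.h.p.
$$Q\le mK^nP=e^{o(m)}P. \tag{1}$$

### 3.3 The Activity of a Unit

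Define $\rho_1=0$ and
$$\rho_{\ell+1}=\frac1\pi\Big(\sqrt{1-\rho_\ell^2}+\rho_\ell(\pi-\arccos\rho_\ell)\Big).$$
This sequence is increasing and stays below one. Put $\alpha_\ell=1/\rho_\ell-1\in(0,\infty]$, and abbreviate $\rho=\rho_L$ and $\alpha=\alpha_L$. Our two exponents are
$$\gamma_*=\tfrac12+\max\Big\{\rho,\frac1{K-1}\Big\},\qquad \sigma=1-(\gamma-\tfrac12)_+\min\{K-1,\alpha\}.$$

Suppose $m^{\Theta(1)}$ vectors $h_x$ enter layer $\ell$, with $|h_x|^2\approx1$ and $\langle h_x,h_{x'}\rangle\approx\rho_\ell$ for $x\ne x'$. Let $\hat h$ be their normalized mean, or $0$ if $\ell=1$. Then $\langle h_x,\hat h\rangle\approx\sqrt{\rho_\ell}$.

For a unit with incoming weights $w$, put $z_x=\langle w,h_x\rangle$ and $g=\langle w,\hat h\rangle$. Given $g$, the $z_x$ are jointly Gaussian, with means $g\langle h_x,\hat h\rangle$, variances $\approx1-\rho_\ell$, and correlations $\approx0$. Thus $g$ acts as a random bias. Define the unit's **activity** by
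$$q(g)=\exp\big(-\min(g,0)^2/(2\alpha_\ell)\big).$$

Gaussian tail estimates give the following facts. The first two are conditional on $g$, and uniform for $|g|=O(\sqrt{\log m})$.

- **(G1)** Each of $\Pr(z_x>1)$, $\Pr(z_x>-1)$ and $\mathbb E(z_x)_+^2$ equals $m^{o(1)}q(g)$. If $g\le0$, so does the density of $z_x$ throughout $[-1,1]$.
- **(G2)** For a fixed number $k$ of distinct inputs, all $z_x$ exceed $-1$ with probability at most $m^{o(1)}q(g)^k$. This follows from the tail bound for their sum.
- **(G3)** Let $\ell\ge2$ and $m^{-O(1)}\le q\le1$. Then $\Pr(q(g)\le q)\le q^{\alpha_\ell}$. The event $\mathcal W_q=\{-1\le g+\sqrt{2\alpha_\ell\log(1/q)}\le0\}$ has probability $m^{o(1)}q^{\alpha_\ell}$, and on it $q(g)=m^{o(1)}q$.

In the first layer every activity is $1$. There $\mathcal W_1$ is the sure event, and we read $1^\infty$ as $1$.

## 4 Theoretical Results

### Lemma 1: Geometry of Features and Flips

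*Let $X$ consist of $m^{O(1)}$ unit vectors with pairwise inner products $\approx0$. Fix a mask retaining $pm+O(m^{2/3})$ units in each layer. The following hold w.o.p., for all layers $\ell$ and all distinct $x,x'\in X$.*

*(a) We have $|h^\ell_x|^2\approx1$ and $\langle h_x^\ell,h^\ell_{x'}\rangle\approx\rho_{\ell+1}$. Every preactivation is at most $\log m$ in absolute value.*

*(b) Flipping a unit $j$ of layer $\ell$ changes every preactivation by $o(1)$. On inputs with $z_j(x)>0$, it changes $h^L_x$ by $\kappa z_j(x)v_x$, where*
$$|v_x|^2\approx1,\qquad \langle v_x,v_{x'}\rangle\approx\lambda_\ell:=\prod_{k=\ell+1}^L\Big(1-\frac{\arccos\rho_k}\pi\Big),$$
*and $\langle v_x,h^L_{x''}\rangle\approx0$ for every $x''\in X$.*

*Proof in Appendix A.1.*

**Interpretation:** Features share one common direction and are otherwise nearly orthogonal. The same is true of the effects of a flip.

### Lemma 2: Steering the Margins

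*Fix $\epsilon>0$. Suppose the $n$ vectors entering layer $L$ are as in Section 3.3. Fix labels $y_i$, a set $T\subset[n]$, and a block of $\Omega(m)$ dropped units of layer $L$ with fresh Gaussian weights. Let $t,q\in[m^{-2},1]$, with $q=1$ if $L=1$, and let $\max\{|T|,1/q\}\le N\le m^2$. Put $\omega=t\sqrt{Nq/m}$. Suppose $\Delta\ge\omega$ and*
$$m^{2\epsilon}N\Delta/\omega\ \le\ m\,t^{K-1}q^\alpha. \tag{2}$$

*Then w.o.p. some units of the block can be switched on, one at a time, with the following property. After each step, the total change in the logits at every $x_i$ is within $m^\epsilon\sqrt{\Delta\omega}$ of $\delta\,\mathbf 1_{i\in T}\,e_{y_i}$, for some $\delta\ge0$. At the end, $\delta\ge\Delta$.*

*Proof in Appendix A.2.*

**Interpretation:** Units with output weights of size $t$ and activity $q$ can raise chosen margins while hardly disturbing the others. Condition (2) compares the number of such units needed with the number available.

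### Theorem 1: The Giant Cluster

*If $\gamma<\gamma_*$, then w.h.p. one cluster has $Q$-mass $1-o(1)$. Two independent samples from $Q$ are w.h.p. joined inside $\mathcal G$ by a path of length $O(m^2)$.*

*Proof in Appendix A.3.*

**Interpretation:** One typical good subnetwork can be turned into another, unit by unit, without ever misclassifying a training point. Since $\rho_4>1/2$, this holds for every $\gamma<1$ when $L\ge4$. It also holds for every $\gamma<1$ when $K\le3$.

### Lemma 3: Frequencies of Rare Events

*Fix $c>0$, $B\ge2$ and $k$. Let $(G_x)_{x\in Y}$ be jointly Gaussian vectors, each standard in $\mathbb R^k$, with $|Y|\ge m^{4B}$ and $\|\mathbb EG_xG_{x'}^\top\|\le m^{-c}$ for $x\neq x'$. Let $\mathcal E_x$ be an event determined by $G_x$, and let $\beta\ge m^{-B}$. Each of the following holds with probability $1-O(m^{-B})$.*

*(a) If every $\Pr(\mathcal E_x)\le\beta$, the fraction of events that occur is at most $2\beta$.*

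*(b) If every $\Pr(\mathcal E_x)\ge\beta$, that fraction is at least $\beta/2$.*

*Proof in Appendix A.4.*

**Interpretation:** Given the common directions, rare events such as a tiny margin occur at their expected frequency. The failure probability is small enough to treat all pairs of units at once.

### Theorem 2: Freezing

*Let $\gamma>\gamma_*$, $\epsilon>0$ and $M\sim Q$. Then w.h.p. the cluster of $M$ lies in a subcube of dimension at most $m^{\sigma+\epsilon}$ and has $Q$-mass $e^{-\Omega(m)}$. In particular, $M$ is w.h.p. isolated if $\sigma<0$.*

*Proof in Appendix A.5.*

**Interpretation:** Here $\sigma<1$, so almost every bit is constant on a typical cluster. Covering a fixed fraction of $Q$ takes exponentially many clusters. The exponent in Theorem 1 is therefore sharp.

### Theorem 3: Effective Resistance

*Let $\gamma<\gamma_*$, and give every edge of $\mathcal G$ unit resistance. For independent $M,M'\sim Q$,*
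$$\frac{\log R_{\rm eff}(M,M')}{\log m}\longrightarrow-\sigma\quad\text{in probability.}$$

*Proof in Appendix A.6.*

**Interpretation:** Up to $n=\sqrt m$, the resistance has the same exponent as in the full hypercube. It then rises, but tends to zero throughout the connected phase.

### Theorem 4: The Walk Is Slow

*Let $\gamma>1/2$, fix any $C$, and start the mask walk from $Q$. Then w.h.p. only $o(m)$ first-layer bits ever change during $m^C$ steps. Two independent samples from $Q$ w.h.p. differ in $\Omega(m)$ first-layer bits.*

*Proof in Appendix A.7.*

**Interpretation:** For $1/2<\gamma<\gamma_*$, typical good masks are joined by short paths and have low resistance between them. The walk nevertheless cannot explore the cluster in polynomial time.

### Theorem 5: Generalization in Both Phases

*For every $\gamma\in(0,1)$ and $\eta\in(0,1/2)$ there is $\beta>0$ with the following property. Let the inputs be uniform on the unit sphere of $\mathbb R^D$, with $D=\lceil m^\beta\rceil$. For large $m$, with probability at least $1-\eta$, the good masks of test error below $\eta$ have $Q$-mass at least $1-\eta$ and number at least $2^{(H(p)-o(1))d}$. Here $H$ is the binary entropy.*

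*Proof in Appendix A.8.*

**Interpretation:** The transition takes place among subnetworks that generalize. Their number and their test error do not reveal whether they are connected.

## 5 Numerical Values

The table evaluates $\gamma_*$. "Connected" means that Theorem 1 applies for every $\gamma<1$.

| Hidden layers | $\rho_L$ | $K\le3$ | $K=4$ | $K=10$ | $K=1000$ |
|---|---|---|---|---|---|
| 1 | 0 | connected | 0.833 | 0.611 | 0.501 |
| 2 | 0.318 | connected | 0.833 | 0.818 | 0.818 |
| 3 | 0.494 | connected | 0.994 | 0.994 | 0.994 |
| 4 or more | $>0.6$ | connected | connected | connected | connected |

## 6 Conclusion

In this model, the connected, low-resistance picture proposed in [1] holds up to an explicit sample-size exponent, and freezing takes over beyond it. Depth raises the threshold by creating units that rarely fire. Such units matter little to the network's predictions, but they let a subnetwork repair its tight constraints a few at a time.

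## 7 Limitations

The weights are random rather than trained, the labels come from a subnetwork, and masks act on units rather than individual weights. Our good set requires zero training error, whereas [1] thresholds only the generalization gap. The intermediate masks on our paths fit the training set, but we do not bound their test error. The results are asymptotic and do not cover $\gamma=\gamma_*$ or $\gamma\ge1$.

## A Appendix

We use the following standard w.o.p. bounds throughout: $|a_j|\le\log m$ for all $j$; $\|A\|=O(\sqrt m)$; and $\|W^\ell\|=O(\sqrt m)$ for $\ell\ge2$. A mask drawn from $P$ satisfies the hypothesis of Lemma 1 w.o.p.

### A.1 Proof of Lemma 1

We induct over layers, conditioning on the earlier ones. For part (b), put $\eta_x=\kappa z_j(x)\le\kappa\log m$, and let $\eta_xv_x^k$ be the change in $h^k_x$. At $k=\ell$, the vector $v^k_x$ is a signed coordinate vector that does not depend on $x$. So the relations in (b) hold at that layer, with common inner product $1$.

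For a row $w$ of $W^k$, put $z_x=\langle w,h_x^{k-1}\rangle$ and, if $k>\ell$, $\dot z_x=\langle w,v_x^{k-1}\rangle$. These have variance $\approx1$, so w.o.p. they are at most $\log m$ in absolute value. This bounds the preactivations and their changes $\eta_x\dot z_x$.

If the row's unit is retained, its coordinates in $h_x^k$ and $v_x^k$ are $\kappa$ times
$$(z_x)_+\qquad\text{and}\qquad\frac{(z_x+\eta_x\dot z_x)_+-(z_x)_+}{\eta_x}.$$
The quotient is bounded by $|\dot z_x|$, and equals $\mathbf 1_{z_x>0}\dot z_x$ unless $|z_x|\le\eta_x|\dot z_x|$. Each inner product in the lemma is thus $\kappa^2$ times a sum of $pm+O(m^{2/3})$ i.i.d. subexponential terms. By Bernstein's inequality, it is w.o.p. $\approx$ twice the mean of one term.

Centered Gaussian vectors of bounded dimension whose covariances agree up to $\approx$ can be coupled within $m^{-\Omega(1)}$ in any fixed $L^s$. So we may replace $(z_x,z_{x'})$ and $(\dot z_x,\dot z_{x'})$ by independent pairs of standard Gaussians $(Z,Z')$ and $(\dot Z,\dot Z')$. Their correlations are $\rho_k$ and the common inner product $\lambda$ from the previous layer. The indicators change with probability $\approx0$. Now
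$$2\mathbb EZ_+^2=2\mathbb E\mathbf 1_{Z>0}\dot Z^2=1,\qquad 2\mathbb EZ_+Z'_+=\rho_{k+1},$$
$$2\mathbb E\mathbf 1_{Z>0,Z'>0}\dot Z\dot Z'=\Big(1-\frac{\arccos\rho_k}\pi\Big)\lambda .$$
The mixed terms have mean zero by independence. A union bound completes the induction. ∎

### A.2 Proof of Lemma 2

Call a unit *eligible* if $\mathcal W_q$ holds and its output column satisfies $|a|\le t$. This has probability $m^{o(1)}t^{K-1}q^\alpha$. By (2) and Chernoff's bound, w.o.p. there are at least $m^{3\epsilon/2}N\Delta/\omega$ eligible units. Condition on which units are eligible and on their values of $g$. Consider one such unit, with preactivations $z_1,\dots,z_n$.

**A score for the unit.** Let $R$ be a large constant. Choose a bounded function $\chi$ supported in $[-1,1]$ such that
$$\int\chi(z)z^k\,dz=0\quad(0\le k<R),\qquad\int\chi(z)z_+\,dz=1.$$
To obtain it, subtract from $z_+$ its $L^2[-1,1]$ projection onto polynomials of degree below $R$, and rescale. With $\varphi_i$ the conditional density of $z_i$, put
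$$\psi_i=\frac{q\,\chi(z_i)}{\varphi_i(z_i)},\qquad S=\sum_{i\in T}\psi_ie_{y_i}.$$
By (G1), $|\psi_i|\le m^{o(1)}\mathbf 1_{|z_i|\le1}$. Also $\mathbb E\psi_i(z_i)_+=q$, and $\psi_i$ is orthogonal to all polynomials in $z_i$ of degree below $R$.

The multiple correlation of $z_i$ with boundedly many other preactivations is $O(m^{-c})$. For a function $F$ of those preactivations, Mehler's formula therefore gives
$$|\mathbb E\psi_iF|\le O(m^{-cR})\,\|\psi_i\|_2\|F\|_2. \tag{3}$$

Fix an integer $r>26/\epsilon$, and expand the $2r$-th moment of a coordinate of $S$. By (3), for $R$ large, the terms in which some index occurs exactly once contribute $O(1)$ in total. Every other term has $k\le r$ distinct indices, and is at most $m^{o(1)}q^k$ by (G2). Since $Nq\ge1$,
$$\mathbb E|S|^{2r}\le m^{o(1)}(Nq)^r .$$

Conditionally on $|a|\le t$, the column $a$ has mean zero and covariance $\varsigma t^2I_{\mathcal H}$, with $\varsigma=\Theta(1)$. Put $\Lambda=\varsigma m^\epsilon\sqrt{Nq}$ and
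$$\mathcal E=\{|S|\le\Lambda/2,\ \max_i|z_i|\le\log m\}.$$
The moment bound gives $\Pr(\mathcal E^c)\le m^{-50}$. Since $\|S(z_i)_+\|_2\le m^3$, Cauchy–Schwarz and (3) yield
$$\mathbb E[S(z_i)_+\mathbf 1_{\mathcal E}]=q\big(\mathbf 1_{i\in T}e_{y_i}+O(m^{-10})\big)\qquad\text{for all }i\in[n].$$

**The selection rule.** On $\mathcal E$, switch the unit on with probability $\frac12+\langle a,S\rangle/(t\Lambda)$. Otherwise leave it off. Its contribution $\xi_i$ to the logits at $x_i$ is then $\kappa a(z_i)_+$ or zero. Since $a$ is independent of the preactivations,
$$\mathbb E\xi_i=\mu\big(\mathbf 1_{i\in T}e_{y_i}+O(m^{-10})\big),\qquad \mu=\frac{\kappa\varsigma tq}{\Lambda}=\sqrt{2/p}\;\frac{m^{-\epsilon}\omega}N .$$
Moreover $\mathbb E|\xi_i|^2\le m^{o(1)}\omega^2/N$ by (G1), and $|\xi_i|\le\kappa t\log m\le m^{o(1)}\omega$.

Apply this rule independently to the first $\lceil\Delta/\mu\rceil=O(m^\epsilon N\Delta/\omega)$ eligible units. The total variance at each input is at most $m^{\epsilon+o(1)}\Delta\omega$. By Bernstein's inequality, w.o.p. every partial sum at every input is within $\frac12m^\epsilon\sqrt{\Delta\omega}$ of its mean. The accumulated bias is $O(m^{-10}\Delta)$, which is negligible because (2) implies $\Delta\le m\omega$. ∎

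### A.3 Proof of Theorem 1

Fix a sufficiently small $\epsilon>0$, and write $u_i^*=u_i(M^*)$. We first move from $M^*$ to a mask with large margins. We then move to a mask that depends on $M^*$ only through the labels.

**Step 1: the initial margins.** Given hidden layers satisfying Lemma 1, each difference of two logits at $x_i$ is Gaussian with variance $\approx2$. Hence $\Pr(u_i^*\le r)\le Cr$. Apply Markov's inequality at the $O(\log m)$ values $r=2^k/(n\log^2m)\le2$, with $k\ge0$. We obtain, w.h.p.,
$$\#\{i:u_i^*\le r\}\le nr\log^2m\qquad\text{for all }r>0. \tag{4}$$
In particular, $\min_iu_i^*\ge1/(n\log^2m)$.

The *reservoir* is the set of units of layer $L$ dropped by $M^*$. Their incoming and outgoing weights are independent of the earlier layers, the labels and the $u_i^*$. Split the reservoir into $O(1/\epsilon)$ blocks of size $\Omega(m)$, one for each round below.

Say that a mask is *at level $s$* if $u_i\ge c(u_i^*+s)$ for all $i$. The constant $c\le1$ may halve in each of the boundedly many rounds.

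**Step 2: reaching a first level $s_0$.** There are two cases.

*Case I: $\gamma<\frac12+\frac1{K-1}$.* By (4), $M^*$ is already at level $s_0=m^{-\epsilon}/n$.

*Case II: $\frac12+\frac1{K-1}\le\gamma<\frac12+\rho$.* Here $L\ge2$. Put
$$T=\{i:u_i^*\le m^{5\epsilon-1/2}\},\qquad q=m^{1/2-\gamma-7\epsilon}.$$
By (4), $|T|q\le m^{-\epsilon}$. Call a unit of the first block a *specialist* for $i\in T$ if $\mathcal W_q$ holds and
$$|a-2e_{y_i}|\le\tfrac12,\qquad z_i>1,\qquad z_{i'}\le0\ \text{ for all }i'\in T\setminus\{i\}.$$
By (G1)–(G3) and a union bound over $i'$, this has probability $m^{o(1)}q^{\alpha+1}$. Since $\alpha+1=1/\rho$ and $\gamma-\frac12<\rho$, the probability exceeds $m^{5\epsilon-1}$ for small $\epsilon$.

So w.o.p. we can switch on the first $\lceil m^{4\epsilon}\rceil$ specialists for each $i\in T$. Each raises its own margin by at least $\kappa$ and leaves the other margins in $T$ unchanged.

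Now condition on which units are specialists for which inputs. The units remain independent, and by (G2) each chosen unit fires on a given $i'\notin T$ with probability at most $m^{o(1)}q$. The expected number firing there is at most $m^{3\epsilon+o(1)}$, so w.o.p. at most $m^{4\epsilon}$ do. At all times their total effect is $O(m^{4\epsilon-1/2}\log m)=o(u_{i'}^*)$. We have reached level $s_0=m^{4\epsilon-1/2}$.

**Step 3: the cascade.** Suppose we are at level $s\in[s_0,m^\epsilon]$. Apply Lemma 2 to a new block with
$$\Delta=m^\epsilon s,\qquad T=\{i:u_i^*\le\Delta\},\qquad N=m^{2\epsilon}ns .$$
Put $\vartheta=\min\{1,m^{1-10\epsilon}s/n\}$. Take $(t,q)=(\sqrt\vartheta,1)$ in Case I, and $(t,q)=(1,\vartheta)$ in Case II.

We check the hypotheses. By (4), $|T|\le N$. The choice of $s_0$ gives $Nq\ge1$ in both cases. Also $\omega=\sqrt{\vartheta N/m}\le m^{-4\epsilon}s$, with equality if $\vartheta<1$.

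If $\vartheta=1$, the left side of (2) is $m^{4\epsilon}s^{3/2}\sqrt{nm}$, which is at most $m$ because $\gamma<1$. If $\vartheta<1$, condition (2) reads
$$m^{19\epsilon}(n/m)^2\le\begin{cases}\vartheta^{(K-3)/2}&\text{in Case I},\\ \vartheta^{\alpha-1}&\text{in Case II}.\end{cases}$$
This is immediate if the exponent of $\vartheta$ is nonpositive. Otherwise it suffices to check it at $s=s_0$. There $m^{1-10\epsilon}s/n$ has order $m^{1-2\gamma-11\epsilon}$ in Case I and $m^{1/2-\gamma-6\epsilon}$ in Case II. For small $\epsilon$ we therefore need, respectively,
$$2-2\gamma>(\gamma-\tfrac12)(K-3),\qquad 2-2\gamma>(\gamma-\tfrac12)(\alpha-1).$$
These are exactly the inequalities $\gamma<\frac12+\frac1{K-1}$ and $\gamma<\frac12+\rho$.

The error in Lemma 2 is at most $m^{-\epsilon/2}s=o(s)$. Thus $u_i\ge cu_i^*$ throughout the round. At its end, $u_i\ge cu_i^*+\Delta$ for $i\in T$, while $u_i^*>\Delta$ for $i\notin T$. We are at level $m^\epsilon s$.

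After $O(1/\epsilon)$ rounds, all margins are at least $cm^\epsilon$. We have made at most $m$ flips, and
$$u_i\ge cu_i^*>0\quad\text{for all }i\text{, at every mask visited so far.} \tag{5}$$

**Step 4: moving the earlier layers.** Write a mask as $(I,B)$, where $B$ is its last layer. Call it *robust* if all its margins are at least $m^{\epsilon/2}$.

Draw an independent Bernoulli$(p)$ mask $I^\dagger$ for the first $L-1$ layers. Let $I_0$ be the corresponding part of $M^*$. Replace its bits, in a fixed order, by those of $I^\dagger$. This gives $I_0,I_1,\dots,I_{d-m}=I^\dagger$. Each $I_k$ is a Bernoulli$(p)$ mask independent of the weights and inputs, so Lemma 1(a) holds for all of them w.o.p. We use three facts.

*(i) For every $k$ there is $B_k$ such that $(I_k,B_k)$ has all margins at least $m^\epsilon/2$.* Start from the empty last layer. Apply Lemma 2 to the reservoir with $T=[n]$, $N=n$, $t=q=1$ and $\Delta=m^\epsilon$. Condition (2) is $m^{3\epsilon}\sqrt{nm}\le m$, and the error is $o(1)$. Take a union bound over $k$.

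*(ii) Two robust masks $(I_k,B)$ and $(I_k,B')$ are joined by at most $m$ flips, with margins at least $m^{\epsilon/2}/2$ throughout.* Give each differing bit an independent uniform switching time in $\{1,\dots,m^3\}$. The times are w.h.p. distinct. At each time, the logits are sums of $m$ independent terms of norm at most $\kappa\log^2m$. Their mean is a convex combination of the logits at the two endpoints. By Hoeffding's inequality, w.o.p. they stay within $O(\log^3m)$ of this mean at all times and inputs. The claim follows because the margin is a concave, Lipschitz function of the logits.

*(iii) The mask $(I_{k+1},B_k)$ is robust.* One flip changes its own layer by at most $\kappa\log m$ in norm. Each later hidden layer is $O(1)$-Lipschitz, and $\|A\|=O(\sqrt m)$. So the logits change by $O(\log m)$.

Let $M^\dagger$ be the lexicographically first robust mask whose earlier layers are $I^\dagger$. Alternating (ii) and (iii) joins the end of Step 3 to $M^\dagger$ in $O(m^2)$ flips.

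The mask $M^\dagger$ is a function of the weights, the data and $I^\dagger$. Given these, $M^*$ has law $Q$. Hence the expected $Q$-mass of the masks joined to $M^\dagger$ by such a path tends to one. Markov's inequality finishes the proof. ∎

### A.4 Proof of Lemma 3

For (b), first shrink the events so that each has probability exactly $\beta$. It then suffices to show, under the hypothesis of (a), that $F=|Y|^{-1}\sum_x\mathbf 1_{\mathcal E_x}$ is within $\beta/2$ of its mean.

Let $F_r$ be the component of $F$ of Hermite degree $r$. Let $w_r$ be the average over $x$ of the squared norm of the degree-$r$ component of $\mathbf 1_{\mathcal E_x}$. Mehler's formula gives
$$\|F_r\|_2^2\le\big(m^{-cr}+|Y|^{-1}\big)w_r,\qquad\text{while}\quad\sum_rw_r\le\beta .$$

For fixed $r$, Hölder's inequality with exponent $\log m$ bounds each degree-$r$ Hermite coefficient of $\mathbf 1_{\mathcal E_x}$ by $O(\beta\log^{r/2}m)$. Hence $w_r\le m^{o(1)}\beta^2$, and $\|F_r\|_2\le m^{-\Omega(1)}\beta$ for $r\ge1$.

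Put $R=\lceil4B/c\rceil$. By hypercontractivity, every fixed moment norm of a Gaussian polynomial of bounded degree is bounded by a constant times its $L^2$ norm. So w.o.p. $\sum_{r=1}^R|F_r|=o(\beta)$.

The remainder $\sum_{r>R}F_r$ has variance at most $2m^{-4B}\beta\le2m^{-3B}\beta^2$. By Chebyshev's inequality, it exceeds $\beta/4$ in absolute value with probability $O(m^{-3B})$. ∎

### A.5 Proof of Theorem 2

We prove the claim for $M^*$. Steps 1–3 assume only that $\gamma>1/2$.

Let $B$ be a large integer. Generate the training inputs by sampling without replacement from a pool $X$ of $m^{5B}$ i.i.d. inputs. This does not change their law. Let $\nu$ be the uniform measure on $X$, and let $u(x)$ be the teacher's margin at $x$. Lemma 1 applies to $X$ and $M^*$.

Let $q_j=q(g_j)$ be the activity of unit $j$, computed from the pool. Define its *amplitude* by $t_j=\min\{1,|a_j|\}$ in layer $L$, and $t_j=1$ in earlier layers. W.h.p. all units have $|g_j|\le2\sqrt{\log m}$ and $t_j\ge m^{-2}$. The densities and probabilities below then exceed $m^{-B}$ for large $B$. So Lemma 3 applies, and we may take a union bound over its uses.

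**Step 1: upper bounds.** Put
$$X_j=\{x:z_j(x)>-1\},\qquad X_j'=\{x:z_j(x)>1\}.$$
Condition on the earlier layers and on $g_j$. By (G1) and Lemma 3, both sets have measure $m^{o(1)}q_j$. If $i\ne j$ lies in the same or an earlier layer, condition also on its weights and take $Y=X_i$. This gives $\nu(X_i\cap X_j)=m^{o(1)}q_iq_j$.

Let $\hat h$ be the normalized mean of the $h_x^L$. Condition on the hidden layers and on $A\hat h$. The logits at each input have covariance $\approx(1-\rho_{L+1})I_{\mathcal H}$, and the cross-covariances are $\approx0$. Hence $\Pr(u(x)\le r)\le Cr$. Applying Lemma 3 at dyadic values of $r$ gives
$$\nu\big(X_i\cap X_j\cap\{u\le r\}\big)\le m^{o(1)}r\,q_iq_j\qquad(i\ne j,\ m^{-3}\le r\le1). \tag{6}$$

**Step 2: inputs that block a flip.** Let $E_j$ consist of the $x\in X_j$ at which $u(x)\le\kappa t_j$ and $M^*\oplus j$ has negative margin for the teacher's label. We claim that, when $|A\hat h|\le\sqrt{\log m}$,
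$$\nu(E_j)\ge m^{o(1)}e^{-C|A\hat h|^2}\kappa\,t_jq_j, \tag{7}$$
except with probability $O(m^{-B})$.

Take the vectors $v_x$, for $x\in X'_j$, from Lemma 1(b). Let $\hat v$ be the unit vector along the component of their mean orthogonal to $\hat h$. If $j$ lies in layer $\ell$, then
$$\langle v_x,\hat v\rangle\approx\sqrt{\lambda_\ell},\qquad\langle v_x,\hat h\rangle\approx0,\qquad\langle h^L_x,\hat v\rangle\approx0.$$

Condition on the hidden layers, $A\hat h$ and $A\hat v$. W.o.p. $|A\hat v|\le\log m$, so the conditional mean of $f=f_{M^*}(x)$ has norm at most $2|A\hat h|+1$. Flipping $j$ adds $\kappa z_j(x)Av_x$ to $f$. Thus $x\in E_j$ whenever there are classes $k\ne k'$ such that $k$ is the top class and
$$0<f_k-f_{k'}<\kappa t_j/K,\qquad (Av_x)_{k'}-(Av_x)_k\ge t_j/K. \tag{8}$$

If $\ell=L$, then $Av_x=\pm a_j$ is determined by the conditioning. Let $k'$ and $k$ index its largest and smallest entries. The second inequality holds because these entries differ by at least $|a_j|/K$.

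If $\ell<L$, then $\lambda_\ell<1$. The pair $(f,Av_x)$ has conditional covariance $\approx\mathrm{diag}(1-\rho_{L+1},1-\lambda_\ell)\otimes I_{\mathcal H}$, which is nondegenerate. Choose $k,k'$ so that $(Av_x)_{k'}-(Av_x)_k$ has nonnegative conditional mean. The second inequality holds whenever the centered vector $Av_x-\mathbb EAv_x$ lies within $1/2$ of $2e_{k'}$.

In both cases, the conditions on $f$ hold on a subset of the unit ball of $\mathcal H$ of volume $\Omega(\kappa t_j)$. Bounding the Gaussian density from below shows that (8) holds, with $k$ on top, with probability at least $ce^{-C|A\hat h|^2}\kappa t_j$. Conditional cross-covariances between different inputs are $\approx0$. Lemma 3 with $Y=X'_j$ proves (7).

W.h.p. $|A\hat h|\le(\log m)^{1/4}$, and then the exponential factor in (7) is $m^{o(1)}$.

**Step 3: weak units.** For small $\epsilon>0$, put
$$\tau=m^{1/2-\gamma+\epsilon}<1,\qquad U=\{j:t_jq_j\le\tau\}.$$
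In every layer, $t_j$ and $q_j$ are independent, with $\Pr(t_j\le t)\le Ct^{K-1}$ and $\Pr(q_j\le q)\le q^\alpha$. Split according to whether $q_j\le\tau$ or $q_j$ lies in a dyadic range above $\tau$. For $s\in\{0,1\}$ this gives
$$\mathbb E\sum_{j\in U}q_j^s\le Cm\log m\,\max_{\tau\le q\le1}q^{\alpha+s}(\tau/q)^{K-1}=m^{1+o(1)}\tau^{\min\{K-1,\alpha+s\}}. \tag{9}$$
Taking $s=0$ gives $|U|\le m^{\sigma+C\epsilon}$ w.h.p.

For $j\notin U$, (7) gives $n\nu(E_j)\ge m^{\epsilon-o(1)}$. So w.o.p. the training set meets $E_j$, and $M^*\oplus j\notin\mathcal G$. Consequently, w.h.p.,
$$\deg_{\mathcal G}(M^*)\le|U|\le m^{\sigma+C\epsilon}. \tag{10}$$

**Step 4: weak units cannot free the others.** The assumption $\gamma>\gamma_*$ says that $(\gamma-\frac12)\min\{K-1,\alpha+1\}>1$. For small $\epsilon$, (9) with $s=1$ therefore gives $\sum_{i\in U}q_i\le m^{-c}$ w.h.p.

Let $X_U=\bigcup_{i\in U}X_i$. By (6) and (7), every $j\notin U$ satisfies
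$$\nu(E_j\cap X_U)\le m^{o(1)}\kappa t_jq_j\sum_{i\in U}q_i=o(\nu(E_j)).$$
So w.h.p., for every $j\notin U$, some training input $x$ lies in $E_j\setminus X_U$.

At this input, every unit of $U$ has preactivation at most $-1$ under $M^*$. By Lemma 1(b), it still has negative preactivation under $M^*\oplus j$. Let $M$ be any mask that agrees with $M^*$ outside $U$. By induction over layers, $M\oplus j$ and $M^*\oplus j$ have identical activations at $x$, since they differ only at units that do not fire. Hence $M\oplus j\notin\mathcal G$.

No edge of $\mathcal G$ therefore leaves the subcube through $M^*$ with free coordinates $U$. The dimension bound follows from (10), since $\epsilon$ can be arbitrarily small. By (1), the subcube has $Q$-mass at most
$$e^{o(m)}\max\{p,1-p\}^{d-|U|}=e^{-\Omega(m)}.\qquad∎$$

### A.6 Proof of Theorem 3

**Lower bound.** By (1), $M\ne M'$ w.h.p. A unit flow out of $M$ has energy at least $1/\deg_{\mathcal G}(M)$, by Cauchy–Schwarz. Use (10) if $\gamma>1/2$, and the bound $\deg_{\mathcal G}(M)\le d$ otherwise.

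**Harmless units.** Put $b=(\gamma-\frac12)_+$. In the setting of A.3, let $J$ be the set of reservoir units satisfying
$$\kappa|a_j|\,(z_j(x_i))_+\le u_i^*/\log m\qquad\text{for all }i .$$
By (4), $J$ contains every reservoir unit with $|a_j|\le m^{-b-\epsilon}$. This event has probability $\Omega(m^{-(b+\epsilon)(K-1)})$.

The set $J$ also contains every reservoir unit that fires on no input with $u_i^*\le m^{\epsilon-1/2}$. There are at most $m^{b+2\epsilon}$ such inputs. If $L\ge2$, apply (G1) and (G3) with $q=m^{-b-3\epsilon}$. They show that this event has probability at least $m^{o(1)}q^\alpha$.

Since $\gamma<\gamma_*$ implies $\sigma>0$, Chernoff's bound gives $|J|\ge k:=m^{\sigma-C\epsilon}$ w.h.p. Fix a constant $r$ large enough that $\binom{\lceil k\rceil}r\ge m^5$.

Every mask on the path from $M^*$ to $M^\dagger$ stays good when up to $r$ bits of $J$ are flipped. In Steps 2 and 3 this follows from (5). In Step 4 the margins are at least $m^{\epsilon/2}/2$, so any $2r$ bits of the last layer may be flipped.

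**A flow.** Both $M$ and $M'$ have these properties w.h.p., with the same $M^\dagger$ and with sets $J$ and $J'$. Independently choose uniformly random ordered $r$-subsets $J_0\subset J$ and $J'_0\subset J'$. Travel from $M$ to $M'$ as follows.

1. Flip the bits of $J_0$ in order.
2. Perform the flips of the path from $M$ to $M^\dagger$.
3. Flip the bits of $J_0'$, and then those of $J_0$.
4. Perform the flips of the path from $M^\dagger$ to $M'$.
5. Flip the bits of $J_0'$.

This route stays in $\mathcal G$ and has $O(m^2)$ steps. In each of the first $r$ and last $r$ steps, any given edge is used with probability at most $1/k$. At every other step, the current mask is translated by the whole of $J_0$ or the whole of $J_0'$. So any given edge is used with probability at most $2m^{-5}$.

The expected signed edge counts form a unit flow from $M$ to $M'$. By the triangle inequality over steps, its $\ell^2$ norm is at most
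$$2rk^{-1/2}+O(m^2\cdot m^{-5/2})=O(k^{-1/2}).$$
By Thomson's principle, effective resistance is the least squared norm of a unit flow. Hence $R_{\rm eff}(M,M')=O(m^{-\sigma+C\epsilon})$ w.h.p., and $\epsilon$ can be arbitrarily small. ∎

### A.7 Proof of Theorem 4

Use the pool of A.5 with $B$ as large as we wish, and fix a first-layer unit $j$. Then $q_j=1$. For small $\epsilon>0$, let $\mathcal E$ be the event that $t_j\ge1/\log m$ and every class occurs at least $nm^{-\epsilon}$ times among the labels. This event depends only on the weights and data.

Put $b=|A\hat h|$, and condition on the hidden layers and on $A\hat h$. At each input, every class has probability at least $ce^{-Cb^2}$. The class with the smallest entry of $A\hat h$ has probability at most $e^{-cb^2}$. The first bound, Lemma 3 and Chernoff's bound for sampling without replacement give $\Pr(\mathcal E)\to1$.

If $cb^2>2\epsilon\log m$, the second bound shows in the same way that $\mathcal E$ has conditional probability $O(m^{-B})$. Otherwise, on $\mathcal E$, (7) gives $\nu(E_j)\ge m^{-1/2-C\epsilon}$ except with probability $O(m^{-B})$. This use of (7) needs no bound on the activities or amplitudes of other units. Since $\gamma>1/2$, the training set meets a set of this measure w.o.p. Therefore
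$$\Pr\big(\mathcal E,\ M^*\oplus j\in\mathcal G\big)=O(m^{-B}).$$

By stationarity, the same bound holds for the state of the walk at each time. For $B$ large, a union bound over the polynomially many steps shows that bit $j$ ever changes with probability $o(1)$. The first-layer units are exchangeable, so Markov's inequality gives the first claim.

Under $P$, the first layer lies within Hamming distance $cm$ of any given vector with probability $e^{-\Omega(m)}$, for small $c$. By (1), the same holds under $Q$. This gives the second claim. ∎

### A.8 Proof of Theorem 5

For a standard Gaussian $w$, symmetry gives $\mathbb E\mathbf 1_{\langle w,h\rangle>0}\langle w,v\rangle^2\le|v|^2/2$. Since $\kappa^2pm=2$, no layer increases the expected squared norm of a directional derivative. Each logit of $f_{M^*}$ thus has expected squared gradient at most $D$.

Let $f_M^{\le r}$ be the projection of $f_M$ onto spherical polynomials of degree at most $r$. The spherical Laplacian has eigenvalues at least $rD$ in higher degrees, so
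$$\mathbb E\,|f_{M^*}(x)-f^{\le r}_{M^*}(x)|^2\le K/r .$$
The teacher's margin is at most $2r^{-1/3}$ with probability $O(r^{-1/3})+o(1)$. By Markov's inequality, $f_{M^*}$ and $f^{\le r}_{M^*}$ therefore predict different classes with probability $O(r^{-1/3})+o(1)$. This holds at a fresh input and at each training input. By Section 3.2, it also holds with $M\sim Q$ in place of $M^*$.

The masks $M$ and $M^*$ make the same predictions on the training set. So their two polynomial classifiers disagree on an expected $O(r^{-1/3})+o(1)$ fraction of it. The possible disagreement sets are Boolean combinations of boundedly many signs of polynomials of degree at most $r$. They form a class of VC dimension $O(D^r)$, which is $o(n)$ if $\beta r<\gamma$.

By the VC uniform convergence theorem, the same disagreement bound holds at a fresh input. The expected test error of $M$ is thus $O(r^{-1/3})+o(1)$.

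Choose $r$, and then $\beta$, so that this is below $\eta^3/2$ for large $m$. Two applications of Markov's inequality show that, with probability at least $1-\eta/2$, the masks of test error below $\eta$ have $Q$-mass at least $1-\eta$.

By (1), these masks w.h.p. have $P$-mass $e^{-o(d)}$. By Chernoff's bound, at least half of that mass lies on masks retaining $(p+o(1))d$ units. Each such mask has probability $2^{-(H(p)+o(1))d}$, which gives the count. ∎
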